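\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hg}{\hat{g}}
\newcommand{\ip}[1]{\langle #1 \rangle}

\title{A Tangent Plane Proof of the Convergence Theorem\\ for Randomized Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Afkanpour, Gy\"orgy, Szepesv\'ari and Bowling that bounds the error of randomized mirror descent, in expectation and with high probability, when the gradient noise may depend on the past.
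We prove it by following the tangent plane of the potential at the current iterate.
The proof rests on one observation: if a plane lies below the potential, then the tangent plane at the point where the gap is smallest lies above that plane.
This covers the initialization, the gradient step and the projection alike, so that the three-point identity, the merging of the two update steps and conjugate duality are all unnecessary.
Both bounds are obtained with their original assumptions and constants, and two faulty steps in the original proof of the high probability bound are avoided.
\end{abstract}

\section{Introduction}

We study the convergence of mirror descent \citep{NY83} when only unbiased estimates of the gradient are available.
\citet{AGSB12} used this method to learn combinations of exponentially many kernels.
Their guarantees rest on their Theorem~3.1, which bounds the error after $T$ steps by an explicit multiple of $1/\sqrt{T}$ and allows the distribution of each estimate to depend on the history.
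Our aim is a simpler proof of this theorem.

The usual analysis tracks the Bregman divergence between the iterate and a comparator.
It computes the change of this divergence with the three-point identity of \citet{CT93}, and then cancels a term involving two consecutive iterates.
This is the route of \citet{BT03} and \citet{NJLS09}, and, with variations, of the short expositions by \citet{Bub15}, \citet{BG17} and \citet{Ora19}.
It remains the route taken in recent work \citep[e.g.,][]{PZTT25,ORT26}.
Other analyses use the smoothness of the convex conjugate of the potential \citep{SS12,JKM19}, which adds duality to the prerequisites.
High probability bounds are then typically derived by applying the inequality of \citet{Hoe63} and \citet{Azu67} to the accumulated noise.

We instead compare \emph{affine functions that lie below the potential}.
Every minimization in the algorithm finds the point where the potential is closest to such a function, and the tangent plane at that point can only be higher.
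The only computation left in the deterministic part of the proof is to complete a square, which verifies that a certain plane lies below the potential.
The height of the tangent plane is also a function of the iterate alone.
This matters for the high probability bound, because under the stated assumptions the accumulated noise need not be a martingale.

Several ingredients are classical.
Viewing a Bregman divergence as the gap above a tangent plane is standard \citep[see, e.g.,][]{BNN10}.
When the lower plane is itself a tangent plane, our observation is the inequality of \citet{Bre67} stating that a projection does not increase the divergence from feasible points.
The completed square is the calculation behind the smoothness of the conjugate of a strongly convex function \citep[Lemma~2.19]{SS12}.
The probabilistic step is the exponential moment method of Hoeffding and Azuma; \citet{EN22} and \citet{LNNEN23} earlier applied it to processes that include the divergence terms, in order to handle unbounded domains.
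What we have not found in earlier work is the derivation of the entire mirror descent inequality from a single comparison of planes.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} states the theorem, gives the tangent plane argument, and compares it with the shortest earlier argument known to us.
Section~\ref{sec:example} exhibits the two problems in the original proof.
The proof of the theorem consists of Section~\ref{sec:planes} and Appendix~\ref{sec:proofs}, and it relies on none of the results cited above.

\section{Preliminaries}
\label{sec:prelim}

We keep the setting and notation of \citet{AGSB12}.
The set $A\subset\R^d$ has a convex interior $A^\circ$, the set $K\subset\R^d$ is closed and convex, and $K\cap A\ne\emptyset$.
The objective $J$ is a real-valued convex function on a convex set containing $K\cap A$, and $\nabla J$ denotes a subgradient.
The potential $\Psi:A\to\R$ is Legendre: it is strictly convex, it is continuously differentiable on $A^\circ$, and the norm of its gradient tends to infinity at the boundary of $A$.
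Its \emph{tangent plane} at $x\in A^\circ$ is the affine function
\[
P_x(u)=\Psi(x)+\ip{\nabla\Psi(x),u-x},
\]
and the Bregman divergence is $D_\Psi(u,x)=\Psi(u)-P_x(u)$.

\begin{algorithm}[ht]
\caption{Randomized mirror descent with step size $\eta>0$}
\label{alg:md}
\begin{algorithmic}[1]
\STATE $\theta^{(0)}=\argmin_{u\in K\cap A}\Psi(u)$. \label{step:init}
\FOR{$k=1,\dots,T$}
\STATE Draw a gradient estimate $\hg_k$ at $\theta^{(k-1)}$.
\STATE $\tilde\theta^{(k)}=\argmin_{u\in A}\left\{\eta\ip{\hg_k,u}+D_\Psi(u,\theta^{(k-1)})\right\}$. \label{step:grad}
\STATE $\theta^{(k)}=\argmin_{u\in K\cap A}D_\Psi(u,\tilde\theta^{(k)})$. \label{step:proj}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method is shown in Algorithm~\ref{alg:md}.
As in the original paper, the minimizers are understood to exist and to lie in $A^\circ$.
The recursion is defined only in that case, since each minimizer becomes the second argument of $D_\Psi$ in the next minimization.
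We make no other use of the boundary behavior of $\Psi$.
We write
\[
\bar\theta=\frac1T\sum_{k=1}^T\theta^{(k-1)},\qquad J^*=\inf_{u\in K\cap A}J(u),
\]
and let $\F_k$ be the $\sigma$-algebra generated by $\theta^{(1)},\dots,\theta^{(k)}$.

\section{The new approach}
\label{sec:main}

\subsection{The performance bound}

The following is Theorem~3.1 of \citet{AGSB12}.\footnote{Since the step size is positive and finite, $\delta$, $B$ and $B'$ are positive. The excluded cases are trivial: if $\delta=0$, then $K\cap A$ is a single point, and if $B=0$ or $B'=0$, then $\theta^{(0)}$ is optimal and the algorithm never moves.}

\begin{theorem}
\label{thm:main}
Let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$, and let $\alpha>0$ be such that
\begin{equation}
\label{eq:strong}
\Psi(u)\ge P_x(u)+\tfrac{\alpha}{2}\|u-x\|^2\qquad\text{for all }x\in A^\circ,\ u\in A.
\end{equation}
Suppose that $\delta=\sup_{u\in K\cap A}\Psi(u)-\Psi(\theta^{(0)})$ is finite, and that $\E[\hg_k\mid\F_{k-1}]=\nabla J(\theta^{(k-1)})$ for $1\le k\le T$.
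\begin{enumerate}
\item[(i)] If $\E[\|\hg_k\|_*^2\mid\F_{k-1}]\le B$ a.s.\ for a constant $B$ and all $k$, and $\eta=\sqrt{2\alpha\delta/(BT)}$, then
\[
\E[J(\bar\theta)]-J^*\le\sqrt{\frac{2B\delta}{\alpha T}}.
\]
\item[(ii)] If $\|\hg_k\|_*^2\le B'$ a.s.\ for a constant $B'$ and all $k$, and $\eta=\sqrt{2\alpha\delta/(B'T)}$, then, for every $0<\epsilon<1$, with probability at least $1-\epsilon$,
\[
J(\bar\theta)-J^*\le\sqrt{\frac{2B'\delta}{\alpha T}}+4\sqrt{\frac{B'\delta\log\frac1\epsilon}{\alpha T}}.
\]
\end{enumerate}
\end{theorem}

Everything we need to know about the algorithm is proved in the next subsection.
The remaining step, taking expectations, is carried out in Appendix~\ref{sec:proofs}.

\subsection{Mirror descent as a sequence of tangent planes}
\label{sec:planes}

We begin with the observation announced in the introduction.

\begin{lemma}
\label{lem:plane}
Let $S\subset\R^d$ be convex and let $a$ be an affine function with $a\le\Psi$ on $S\cap A$.
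If $x\in S\cap A^\circ$ minimizes $\Psi-a$ over $S\cap A$, then $a\le P_x$ on $S\cap A$.
\end{lemma}

\begin{proof}
Let $f=\Psi-a$ and $u\in S\cap A$. Then $P_x(u)-a(u)=f(x)+\ip{\nabla f(x),u-x}$.
The first term is nonnegative by assumption.
So is the second, since $x$ is a minimizer and $x+t(u-x)\in S\cap A$ for small $t>0$.
\end{proof}

Write $P_k$ and $\tilde P_k$ for the tangent planes at $\theta^{(k)}$ and $\tilde\theta^{(k)}$.
To follow one iteration, we tilt $P_{k-1}$ by the gradient estimate and lower it enough to keep it below $\Psi$:
\begin{equation}
\label{eq:tilt}
a_k(u)=P_{k-1}(u)+\eta\ip{\hg_k,\theta^{(k-1)}-u}-\frac{\eta^2\|\hg_k\|_*^2}{2\alpha}.
\end{equation}

\begin{proposition}
\label{prop:planes}
Under \eqref{eq:strong}, we have $\Psi(\theta^{(0)})\le P_0$ and $a_k\le P_k$ on $K\cap A$, for $1\le k\le T$.
\end{proposition}

\begin{proof}
By \eqref{eq:strong}, every tangent plane lies below $\Psi$ on $A$.
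So does $a_k$, because \eqref{eq:strong} and the definition of the dual norm give
\[
\Psi(u)-a_k(u)\ge\frac{1}{2\alpha}\left(\alpha\|u-\theta^{(k-1)}\|-\eta\|\hg_k\|_*\right)^2\ge0.
\]
Up to additive constants, steps \ref{step:init}, \ref{step:grad} and \ref{step:proj} minimize $\Psi-\Psi(\theta^{(0)})$ over $K\cap A$, $\Psi-a_k$ over $A$, and $\Psi-\tilde P_k$ over $K\cap A$, respectively.
Hence Lemma~\ref{lem:plane} yields $\Psi(\theta^{(0)})\le P_0$ and $a_k\le\tilde P_k\le P_k$ on $K\cap A$.
\end{proof}

The reason for the theorem is now visible.
Above a fixed point $u\in K\cap A$, the plane starts at height at least $\Psi(\theta^{(0)})$ and never exceeds $\Psi(u)$, so it rises by at most $\delta$ in total.
By \eqref{eq:tilt}, its expected rise in iteration $k$ is at least $\eta\,\E[J(\theta^{(k-1)})-J(u)]-\delta/T$.
The average error is therefore at most $2\delta/(\eta T)$, which is the bound in (i).

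\subsection{Comparison with earlier proofs}

In terms of divergences, $a_k\le P_k$ is the classical one-step inequality \citep[Lemma~2.1]{NJLS09}.
The shortest earlier derivation known to us \citep[see, e.g.,][]{BT03,Ora19} goes as follows.
One first shows that steps \ref{step:grad} and \ref{step:proj} can be merged into one constrained minimization.
Then, with $x=\theta^{(k-1)}$, $y=\theta^{(k)}$ and $g=\eta\hg_k$,
\begin{align*}
\ip{g,x-u}
&=\ip{g,y-u}+\ip{g,x-y} &&\text{(splitting)}\\
&\le\ip{\nabla\Psi(y)-\nabla\Psi(x),u-y}+\ip{g,x-y} &&\text{(optimality)}\\
&=D_\Psi(u,x)-D_\Psi(u,y)-D_\Psi(y,x)+\ip{g,x-y} &&\text{(three points)}\\
&\le D_\Psi(u,x)-D_\Psi(u,y)+\|g\|_*^2/(2\alpha). &&\text{(square)}
\end{align*}
A separate appeal to optimality gives $D_\Psi(u,\theta^{(0)})\le\delta$.

Our argument keeps two of these ingredients: the optimality condition, which appears only in Lemma~\ref{lem:plane}, and the square.
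The merging, the splitting and the three-point identity are gone.
The saving comes from using strong convexity \emph{before} minimizing, at an arbitrary point $u$.
As a result, the terms $D_\Psi(y,x)$ and $\ip{g,x-y}$, which the calculation above has to create and then cancel, never arise.
The saving persists if the algorithm is defined by the merged update, since one application of Lemma~\ref{lem:plane} with $S=K$ then gives $a_k\le P_k$.

\section{Example: A linear objective on an interval}
\label{sec:example}

This section explains why our proof of (ii) departs from the original one; the proof does not depend on it.
Take $A=\R$, $K=[-1,1]$, $\Psi(\theta)=\theta^2/2$ and $J(\theta)=\theta$, so that $\alpha=1$ and $\delta=1/2$.
Draw a single uniformly random sign $\xi$.
Let $\hg_k=1$ if $\theta^{(k-1)}>-1$, and $\hg_k=1+\xi$ otherwise.
With $B'=4$, the iterates reach $-1$ after $\lceil2\sqrt T\rceil$ steps and stay there.
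They are deterministic, so every $\F_k$ is trivial and the assumptions of (ii) hold.

\paragraph{The accumulated noise.}
The original proof applies the Hoeffding--Azuma inequality to $\sum_{k=1}^T\ip{\nabla J(\theta^{(k-1)})-\hg_k,\theta^{(k-1)}-u}$, for an arbitrary comparator $u$.
Here, for $u=0$ and large $T$, this sum equals $\xi\,(T-\lceil2\sqrt T\rceil)$, which is not of order $\sqrt T$.
The cause is that the projection discards information, so $\hg_k$ need not be $\F_k$-measurable.
One could add the past estimates to $\F_k$, but that would strengthen the unbiasedness assumption.
The heights $P_k(u)$ are $\F_k$-measurable, so we need no such change.

\paragraph{The distance to the comparator.}
The original proof also uses $\frac\alpha2\|\theta^{(k-1)}-u\|^2\le\Psi(\theta^{(k-1)})-\Psi(u)$, which fails here for $k=1$ and $u=-1$.
In general, $\sqrt{2\delta/\alpha}$ bounds the radius of $K\cap A$, and the diameter can be twice as large.
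Correcting only this step would turn the constant $4$ into $8$.
We retain $4$ by bounding $\ip{\hg_k,\theta^{(k-1)}-u}$ before centering it.

\section{Conclusion}

We proved the convergence theorem of \citet{AGSB12} from the fact that each minimization in mirror descent raises a plane lying below the potential.
The one-step inequality and the probabilistic tools are the classical ones.
The simplification lies in the analysis of the algorithm, which is reduced to one optimality condition and one completed square, with no calculus of Bregman divergences.

\appendix
\section{Proofs}
\label{sec:proofs}

Here we deduce Theorem~\ref{thm:main} from Proposition~\ref{prop:planes}.
Part (ii) uses a well-known lemma, whose usual proof we include.

\begin{lemma}[\citealp{Hoe63}]
\label{lem:hoeffding}
If $|X|\le c$ a.s., then $\E[e^{\lambda(\E X-X)}]\le e^{\lambda^2c^2/2}$ for all $\lambda\in\R$.
\end{lemma}

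\begin{proof}
The logarithm $\varphi(\lambda)$ of the left-hand side satisfies $\varphi(0)=\varphi'(0)=0$.
Moreover, $\varphi''(\lambda)$ is the variance of $X$ under the probability measure with density proportional to $e^{-\lambda X}$, and so is at most $c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In part (ii) put $B=B'$, so that $\eta^2B/(2\alpha)=\delta/T$ in both parts.
By \eqref{eq:strong} and Proposition~\ref{prop:planes},
\begin{equation}
\label{eq:radius}
\tfrac\alpha2\|u-\theta^{(0)}\|^2\le\Psi(u)-P_0(u)\le\delta\qquad\text{for all }u\in K\cap A.
\end{equation}
Thus $K\cap A$ is bounded, and $J^*$ is finite because $J$ has a subgradient at $\theta^{(0)}$.

Fix $u\in K\cap A$ and define
\[
X_k=\eta\ip{\hg_k,\theta^{(k-1)}-u},\qquad
m_k=\E[X_k\mid\F_{k-1}],\qquad
V_k=\sum_{j=1}^k m_j+P_0(u)-P_k(u).
\]
Then $V_0=0$ and $V_k$ is $\F_k$-measurable.
Unbiasedness and the subgradient inequality give $m_k\ge\eta\,(J(\theta^{(k-1)})-J(u))$.
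Using the convexity of $J$, and then $P_T\le\Psi$ and \eqref{eq:radius}, we get
\begin{equation}
\label{eq:error}
\eta T\left(J(\bar\theta)-J(u)\right)\le\sum_{k=1}^T m_k\le V_T+\delta.
\end{equation}
The inequality $a_k(u)\le P_k(u)$ of Proposition~\ref{prop:planes} reads
\begin{equation}
\label{eq:increment}
V_k-V_{k-1}\le m_k-X_k+\frac{\eta^2\|\hg_k\|_*^2}{2\alpha}.
\end{equation}

(i) The right-hand side of \eqref{eq:increment} has mean at most $\delta/T$, so $\E[V_T]\le\delta$.
By \eqref{eq:error}, $\E[J(\bar\theta)]-J(u)\le2\delta/(\eta T)=\sqrt{2B\delta/(\alpha T)}$.
Since $u$ is arbitrary, (i) follows.

(ii) Applying \eqref{eq:radius} to $u$ and to $\theta^{(k-1)}$ gives $|X_k|\le\eta\sqrt B\cdot2\sqrt{2\delta/\alpha}=4\delta/\sqrt T$.
Hence, for $\lambda>0$, inequality \eqref{eq:increment} and Lemma~\ref{lem:hoeffding}, applied to the conditional law of $X_k$, yield
\[
\E\left[e^{\lambda V_k}\mid\F_{k-1}\right]\le e^{\lambda V_{k-1}}\,e^{(\lambda\delta+8\lambda^2\delta^2)/T},
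\qquad\text{and so}\qquad
\E\left[e^{\lambda(V_T-\delta)}\right]\le e^{8\lambda^2\delta^2}.
\]
Let $Z=\eta T(J(\bar\theta)-J^*)-2\delta$.
By \eqref{eq:error}, $Z\le V_T-\delta+\eta T(J(u)-J^*)$, so letting $J(u)\to J^*$ gives $\E[e^{\lambda Z}]\le e^{8\lambda^2\delta^2}$.
For $s>0$, Markov's inequality with $\lambda=s/(16\delta^2)$ now shows that $\mathbb{P}(Z>s)\le e^{-s^2/(32\delta^2)}$.
Choosing $s=\delta\sqrt{32\log(1/\epsilon)}$, we conclude that, with probability at least $1-\epsilon$,
\[
J(\bar\theta)-J^*\le\frac{2\delta+s}{\eta T}
=\sqrt{\frac{2B'\delta}{\alpha T}}+4\sqrt{\frac{B'\delta\log\frac1\epsilon}{\alpha T}}.\qedhere
\]
\end{proof}

\end{document}
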